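# Bounding the Probability of Causation from Separate Mediation Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A study of a binary complete mediator cannot raise the lower bound $1-1/\mathrm{RR}$ on the probability of causation, where $\mathrm{RR}>1$ is the risk ratio. We ask whether several mediation studies, none of which raises this bound, can raise it together. We suppose that the mediators take finitely many values and form an unconfounded chain with no direct effect. Each study measures one mediator, and reports the distribution, in each arm, of the risk it predicts. We show that $n$ such studies can multiply the bound by at most $n$. The limit $\min\{1,n(1-1/\mathrm{RR})\}$ is exact, being approached for rare outcomes. We also find the exact limit when no single study proves more than a given value. The proof rests on a new inequality for coupling two martingales with given marginals. If full tables are reported instead, two studies can bring the bound arbitrarily close to 1, although binary mediators alone never raise it.

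Keywords: Causes of effects, Combining evidence, Martingale coupling, Mediation, Probability of Causation

## 1 Introduction

A court that must decide whether an exposure caused an injury will often hear from several experts, each of whom has studied a different step of the mechanism. Suppose that Ann took a drug ($X=1$) and died ($Y=1$). Let $Y(x)$ be her potential response when the exposure is set to $x$, written $X\leftarrow x$. The court's concern is the *Probability of Causation*
$$\mathrm{PC}=\Pr\{Y(0)=0\mid X=1,\ Y(1)=1\}. \tag{1}$$
Throughout, we take Ann to be exchangeable with the experimental subjects, and her exposure to be independent of her potential responses. We ignore sampling error.

Write $p_x=\Pr(Y=1\mid X\leftarrow x)$, assume $0<p_0<p_1$, and put $\mathrm{RR}=p_1/p_0$. From these probabilities alone, the sharp lower bound on PC is [11, 15]
$$L_0=1-\frac1{\mathrm{RR}}. \tag{2}$$
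For Table 1 we have $\mathrm{RR}=1.8$ and $L_0=0.44$, which does not establish causation on the balance of probabilities.

| | Die | Live | Total |
|---|---|---|---|
| Exposed | 36 | 64 | 100 |
| Unexposed | 20 | 80 | 100 |

*Table 1: A trial in which the drug less than doubles the risk*

Dawid, Murtas and Musio [2] supplement such a trial with various further studies, taken one at a time. One of these measures a binary complete mediator, which is not observed in Ann. They find that it can reduce the upper bound on PC, but leaves (2) unchanged. Suppose, then, that $n$ experts each present a study of a different mediator, and that no study improves on (2). Can the studies do so together, and by how much?

Dawid, Humphreys and Musio [1] show that (2) is unchanged by any chain of binary mediators unobserved in Ann. For a complete mediator with more values, Mueller, Li and Pearl [10] refine only the upper bound. Demuru, Musio and Dawid [3] improve the lower bound with one binary mediator, by allowing a direct effect or a more general outcome. Among work on merging evidence, Sani *et al.* [12] combine trials of different treatments. Xie and Li [18] combine separate studies of covariates by linear programming, but treat only a single mediator. We know of no earlier bounds on PC from separately measured mediators.

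Our main result concerns studies that report the distribution of predicted risk in each arm. For an unconfounded chain of finite-valued complete mediators, and a given risk ratio, the supremum of what $n$ such studies can prove is
$$\min\left\{1,\ n\left(1-\frac1{\mathrm{RR}}\right)\right\}. \tag{3}$$

We treat one study in §2, and give sharp bounds from several in §3. In §4 we prove a limit on the gain from combining them, and in §5 we show that the limit is exact. Section 6 considers studies that report their full tables, and §7 discusses the scope of the results.

## 2 Starting Point: A Single Study

Let $M$ take finitely many values. Following [2], we express the absence of a direct effect and of confounding by
$$M=f_1(X),\qquad Y=f_2(M),$$
where $X$ and the random response functions $f_1,f_2$ are mutually independent.

The *risk* of a state $m$ is $q(m)=\Pr(Y=1\mid M\leftarrow m)$. Put $R(x)=q\{f_1(x)\}$. This has mean $p_x$, and its law $\mu^x$ is estimable from arm $x$ of the experiment. We call $(\mu^0,\mu^1)$ the *risk profile* of the study. Let $F^x$ and $Q^x$ be the distribution and quantile functions of $\mu^x$. In the evaluation of biomarkers, $Q^x$ is known as a predictiveness curve [6].

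Given $f_1$, the event $\{Y(0)=0,Y(1)=1\}$ has probability at least $\{R(1)-R(0)\}^+$. Equality holds when $f_2(m)=1\{V\le q(m)\}$ for a single uniform variable $V$. Also
$$\mathrm E\{R(1)-R(0)\}^+=\int_0^1\Pr\{R(0)\le u<R(1)\}\,du\ \ge\int_0^1(F^0-F^1)^+\,du ,$$
with equality when the two risks are coupled through their quantiles. So the sharp lower bound from the study is
$$\frac1{p_1}\int_0^1(F^0-F^1)^+\,du=\frac{p_1-p_0+W}{2p_1}, \tag{4}$$
where $W=\int_0^1|F^0-F^1|=\int_0^1|Q^1-Q^0|$ is the Wasserstein distance between the arms. This depends on the table of $(X,M,Y)$ only through the risk profile.

The bound (4) equals $L_0$ exactly when $\mu^1$ is stochastically larger than $\mu^0$. We then call the study *uninformative*, with reference to the lower bound only. A study of a binary mediator is always uninformative, since two laws on the same two points are ordered by their means. This recovers the finding of [2].

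## 3 Several Studies

In an acyclic diagram, variables that each intercept every directed path from $X$ to $Y$ must lie in series. We therefore consider a *chain*
$$X=M_0\to M_1\to\cdots\to M_n\to M_{n+1}=Y,\qquad M_j=f_j(M_{j-1}),$$
with finite state spaces, and with $X,f_1,\dots,f_{n+1}$ mutually independent. This is the model of [1], without the restriction to binary mediators. No mediator is observed in Ann.

Let $M_j(x)=f_j\circ\cdots\circ f_1(x)$, and define $q_j$, $R_j(x)=q_j\{M_j(x)\}$, $\mu_j^x$, $Q_j^x$ and $W_j$ as in §2. Write $L_j$ for the bound (4) from study $j$ alone. Until §6, each study reports its risk profile and nothing else. The profiles are *compatible* if some chain produces them all.

### 3.1 Sharp bounds

Put $R_0(x)=p_x$ and $R_{n+1}(x)=Y(x)$. By independence of the links,
$$R_j(x)=\mathrm E\{Y(x)\mid f_1,\dots,f_j\}.$$
Hence $\mathbf R_j=(R_j(0),R_j(1))$ is a bivariate martingale that ends in $\{0,1\}^2$, and $R_j(x)\sim\mu_j^x$.

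Conversely, take any such martingale, and let $K_j(\rho,\cdot)$ be the law of $\mathbf R_j$ given $\mathbf R_{j-1}=\rho$. Draw $g_j(\rho)\sim K_j(\rho,\cdot)$, independently for all $j$ and $\rho$. Give the mediators states of the form $(x,\rho)$, and define
$$f_1(x)=(x,g_1(p_0,p_1)),\qquad f_j(x,\rho)=(x,g_j(\rho))\quad(2\le j\le n).$$
Let $f_{n+1}(x,\rho)$ be coordinate $x$ of $g_{n+1}(\rho)$. By the martingale property, the risk of the state $(x,\rho)$ is coordinate $x$ of $\rho$. This chain therefore has the given profiles, and its pair $(Y(0),Y(1))$ has the law of $\mathbf R_{n+1}$. Thus chains and martingales allow exactly the same values of PC.

Write $\mu\preceq\nu$ for the convex order, meaning that $\mu(\phi)\le\nu(\phi)$ for every convex $\phi$, where $\mu(\phi)=\int\phi\,d\mu$. Applied to random variables, $\preceq$ refers to their laws. By Strassen's theorem [14], $\mu\preceq\nu$ if and only if one martingale step can lead from $\mu$ to $\nu$. We may run the two arms independently, and draw each $Y(x)$ with probability $R_n(x)$. So profiles with means $p_0,p_1$ are compatible if and only if they can be numbered so that
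$$\mu_1^x\preceq\mu_2^x\preceq\cdots\preceq\mu_n^x\qquad(x=0,1). \tag{5}$$
In particular the causal order need not be known in advance: (5) determines it, apart from identical profiles.

The marginal and martingale conditions are linear in the joint laws of the consecutive pairs $(\mathbf R_{j-1},\mathbf R_j)$. The possible values of PC therefore form a closed interval, whose ends solve linear programs. Programs of this form arise in finance, as multi-asset martingale transport [4].

Denote the lower end by $L$. Treating the last link as in §2, we have
$$L=\frac{\min \mathrm E\{R_n(1)-R_n(0)\}^+}{p_1}=\frac{p_1-p_0+\min\mathrm E|R_n(1)-R_n(0)|}{2p_1}. \tag{6}$$
The minimum is over bivariate martingales $(\mathbf R_1,\dots,\mathbf R_n)$ with the given profiles.

### 3.2 Example

Table 2 shows two studies, both consistent with Table 1. The first could concern a binary mediator, and the second a mediator with three states.

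| | Risk 0 | Risk 0.2 | Risk 1 |
|---|---|---|---|
| Study 1, exposed | 0 | 80 | 20 |
| Study 1, unexposed | 0 | 100 | 0 |
| Study 2, exposed | 0 | 80 | 20 |
| Study 2, unexposed | 80 | 0 | 20 |

*Table 2: Percentage of each arm at each level of risk*

These profiles satisfy (5). Both are uninformative, so $L_1=L_2=0.44$.

A martingale step that does not change the law must be zero, because it adds no variance. So only $R(1)$ moves at the first link, only $R(0)$ at the second, and only $R(1)$ at the third. Hence
$$\mathrm{Cov}\{Y(0),Y(1)\}=\sum_{j=1}^3\mathrm E\big[\{R_j(0)-R_{j-1}(0)\}\{R_j(1)-R_{j-1}(1)\}\big]=0.$$
Together the studies identify $\mathrm{PC}=1-p_0=0.80$, and the balance of probabilities is met.

## 4 A Limit to the Improvement

To bound $L$ from above, we must construct a martingale with the given profiles whose two coordinates stay close. We first find a random change of rank that can be used in both arms and nearly gives a martingale in each. We then correct the two arms separately, without magnifying earlier corrections.

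### 4.1 A common change of rank

Divide $(0,1)$ into intervals, of lengths $w_1,\dots,w_N>0$, on which all the $Q_j^x$ are constant. We regard these quantile functions as non-decreasing vectors, and as random variables under the distribution $w$. Put $\|v\|=\sum_iw_i|v_i|$, so that $W_j=\|Q_j^1-Q_j^0\|$.

For non-decreasing vectors $a$ and $c$, the standard criterion [13, §3.A] is that $a\preceq c$ if and only if
$$\sum_{i\le k}w_i(a_i-c_i)\ge0\quad\text{for all }k,\text{ with equality at }k=N. \tag{7}$$
The next argument applies the averaging operation of Hardy, Littlewood and Pólya [5] to both arms at once.

**Lemma 1.** *Let $a^x\preceq b^x$ be non-decreasing vectors, for $x=0,1$. There is a stochastic matrix $P$, with $wP=w$, such that the vectors $c^x=Pb^x$ satisfy $a^x\preceq c^x$ and*
$$\|a^0-c^0\|+\|a^1-c^1\|\le\|a^1-a^0\|+\|b^1-b^0\|. \tag{8}$$

*Proof.* Consider the stochastic matrices $P$, with $wP=w$, for which both $c^x=Pb^x$ are non-decreasing and satisfy $a^x\preceq c^x$. They form a compact set containing the identity. Choose one that minimizes $\sum_{x,i}w_i(c_i^x)^2$. Put
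$$d^x=a^x-c^x,\qquad D^x(k)=\sum_{i\le k}w_id_i^x .$$
By (7), $D^x\ge0$ and $D^x(0)=D^x(N)=0$.

Suppose that $D^0(k)$ and $D^1(k)$ are both positive. Let $T$ be the stochastic matrix that moves $k$ to $k+1$ with probability $\epsilon/w_k$, moves $k+1$ to $k$ with probability $\epsilon/w_{k+1}$, and otherwise does not move. Then $wT=w$.

For small $\epsilon>0$, replacing $P$ by $TP$ keeps each $c^x$ non-decreasing. It lowers $D^x(k)$ by $\epsilon(c^x_{k+1}-c^x_k)$ and leaves the other partial sums unchanged, so $TP$ is admissible. It also strictly lowers the objective, unless $c_k^x=c_{k+1}^x$ for both $x$. By minimality, these two equalities hold.

Now let $s<t$ be consecutive zeros of $\min(D^0,D^1)$. On the block $\{s+1,\dots,t\}$ both $c^x$ are constant, so both $d^x$ are non-decreasing. Hence:

- if $D^x(s)=0$, then $d^x_{s+1}\ge0$, and $d^x\ge0$ on the block;
- if $D^x(t)=0$, then $d^x_t\le0$, and $d^x\le0$ on the block.

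Each case applies to at least one arm. If both apply to the same arm, its $d^x$ vanishes on the block. Otherwise one arm has $d^x\ge0$ and the other has $d^x\le0$. Thus $d_i^0d_i^1\le0$ for every $i$, and
$$\|d^0\|+\|d^1\|=\|d^1-d^0\|\le\|a^1-a^0\|+\|P(b^1-b^0)\|.$$
Since $P$ is stochastic and $wP=w$, we have $\|Pv\|\le\|v\|$ for every $v$. This gives (8). ∎

### 4.2 Correcting one arm

Wiesel [17] showed how to turn a coupling into a martingale coupling at a cost equal to its mean absolute drift; see also [8]. He used a "barycentre dispersion" assumption on the coupling. We need a version of this idea that assumes only a convex order, because earlier corrections will have disturbed the ranks.

**Lemma 2.** *Let $H$ and $Z$ take finitely many values, with $Z$ real. Put $m=\mathrm E(Z\mid H)$, and let $R$ be a real function of $H$ with $R\preceq m$. Then we can draw a variable $R'$, given $(H,Z)$, so that $R'$ has the same law as $Z$ and*
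$$\mathrm E(R'\mid H)=R,\qquad \mathrm E|R'-Z|=\mathrm E|R-m|.$$

*Proof.* Let $\nu$ be the law of $Z$, with support $S$, and let $\nu_h$ be its law given $H=h$. Since $R\preceq m$, every value $R(h)$ lies in $[\min S,\max S]$.

Let $\mathcal C_h$ be the set of laws on $S$ that have mean $R(h)$ and are stochastically larger than $\nu_h$ if $R(h)\ge m(h)$, or stochastically smaller if $R(h)<m(h)$. It suffices to find $\kappa_h\in\mathcal C_h$ with
$$\sum_h\Pr(H=h)\,\kappa_h=\nu .$$
For then, given $H=h$, we couple $R'\sim\kappa_h$ with $Z\sim\nu_h$ through their quantiles. The difference $R'-Z$ has constant sign, so its mean absolute value is $|R(h)-m(h)|$.

The possible mixtures form a compact convex set. By the separating hyperplane theorem, it is enough to find, for each function $\psi$ on $S$, laws $\kappa_h\in\mathcal C_h$ with $\sum_h\Pr(H=h)\kappa_h(\psi)\le\nu(\psi)$.

Let $\chi$ be the greatest convex function on $[\min S,\max S]$ with $\chi\le\psi$ on $S$. Call $z\in S$ a contact point if $\chi(z)=\psi(z)$. Both ends of $S$ are contact points, and $\chi$ is linear between consecutive contact points.

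Fix $h$ with $R(h)\ge m(h)$. Starting from $\nu_h$, transfer mass continuously from the lowest occupied point $z$ to the first contact point $z'>z$. Whenever $z$ is emptied, continue from the new lowest point. This would eventually put all the mass at $\max S$, so we can stop when the mean reaches $R(h)$. The resulting law $\kappa_h$ lies in $\mathcal C_h$.

When the current mean is $t$, we have $z\le t$. The integral of $\psi$ then changes, per unit increase of the mean, at the rate
$$\frac{\psi(z')-\psi(z)}{z'-z}\le\frac{\chi(z')-\chi(z)}{z'-z}=\chi'_+(z)\le\chi'_+(t),$$
where $\chi'_+$ is the right derivative. Integrating over $t$ gives
$$\kappa_h(\psi)-\nu_h(\psi)\le\chi\{R(h)\}-\chi\{m(h)\}. \tag{9}$$
If $R(h)<m(h)$, reflecting the real line gives a $\kappa_h\in\mathcal C_h$ that again satisfies (9). Averaged over $h$, the right side of (9) is $\mathrm E\chi(R)-\mathrm E\chi(m)\le0$, as required. ∎

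### 4.3 The bound

Assume (5). We construct ranks $G_j\sim w$ and risks $R_j(x)\sim\mu_j^x$ in turn, and write $H_j$ for all the ranks and risks up to stage $j$. We keep track of the discrepancy
$$e_j=\sum_{x=0}^1\mathrm E\,|R_j(x)-Q_j^x(G_j)|.$$
Start with $G_1\sim w$ and $R_1(x)=Q_1^x(G_1)$, so that $e_1=0$.

Having reached stage $j<n$, apply Lemma 1 with $a^x=Q_j^x$ and $b^x=Q_{j+1}^x$. Given $H_j$, draw $G_{j+1}$ from row $G_j$ of $P$. Then $G_{j+1}\sim w$, so $Z^x=Q_{j+1}^x(G_{j+1})$ has law $\mu_{j+1}^x$. Moreover
$$R_j(x)\preceq c^x(G_j)=\mathrm E(Z^x\mid H_j).$$

Apply Lemma 2 to $H_j$, $Z^x$ and $R_j(x)$, making the draws for the two arms independently given $(H_j,G_{j+1})$. We obtain $R_{j+1}(x)\sim\mu_{j+1}^x$ with $\mathrm E\{R_{j+1}(x)\mid H_j\}=R_j(x)$. By the triangle inequality and (8),
$$e_{j+1}=\sum_x\mathrm E|R_j(x)-c^x(G_j)|\le e_j+\sum_x\|a^x-c^x\|\le e_j+W_j+W_{j+1}.$$

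The result is a bivariate martingale with the given profiles, for which
$$\mathrm E|R_n(1)-R_n(0)|\le e_n+W_n\le W_1+2(W_2+\cdots+W_n). \tag{10}$$
By (4), $W_j/p_1=2L_j-L_0$. Substituting (10) into (6), we have proved the following.

**Theorem 1.** *For any $n$ compatible risk profiles, numbered in causal order, the sharp lower bound on PC in the model of §3 satisfies*
$$L\le L_1+\sum_{j=2}^n(2L_j-L_0). \tag{11}$$
*In particular, if every study is uninformative, then $L\le n(1-1/\mathrm{RR})$.*

The construction leading to (10) applies to any two sequences of finitely supported real laws that increase in convex order. Take $n=2$, with $\mu_1^0=\mu_1^1=\mu_2^0=\mu$ and $\mu_2^1=\nu$. It then gives a martingale step from $\mu$ to $\nu$ whose mean absolute size is at most twice their Wasserstein distance. For finite supports, (10) thus extends the inequality of Jourdain and Margheriti [7, 9] to two martingales and any number of steps.

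## 5 Approaching the Limit

Fix $n\ge1$, $\mathrm{RR}>1$ and $\lambda\in[L_0,1]$. If every $L_j\le\lambda$, then (11) gives $L\le\Lambda$, where
$$\Lambda=\min\{1,\ (2n-1)\lambda-(n-1)L_0\}. \tag{12}$$
We now construct profiles for which $L$ is close to $\Lambda$. They use widely separated levels of risk, so that a person is unlikely to die under both exposures unless her two risks agree at every stage. Each study then removes a different level from each arm.

### 5.1 Construction

If $nL_0\ge1$, put $\eta=0$ and $\ell=1/n$. Otherwise put
$$\eta=\min\left\{\lambda-L_0,\ \frac{1-nL_0}{2n-1}\right\},\qquad \ell=L_0+\eta .$$
In both cases $\ell\le L_0+\eta\le\lambda$ and $n\ell+(n-1)\eta=\Lambda$.

Cut $[0,1+\eta)$, from left to right, into half-open cells, some of which may be empty:

- $C_1,\dots,C_n$, each of length $\ell$;
- $C_{n+1},\dots,C_{2n}$, each of length $\eta$;
- $C_{2n+1}$, of the remaining length $1-\Lambda$.

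Fix $\epsilon\in(0,1)$, and define the non-decreasing function $\theta(s)=\epsilon^{2n+1-k}$ for $s\in C_k$.

For study $j$ we define a *window* in each arm. For the exposed, $V_j^1=C_{2n+1-j}$. For the unexposed, $V_j^0$ is the half-open interval of length $L_0+\eta$ starting at $\min\{(n-j)\ell,\ 1-L_0\}$. This contains $C_{n+1-j}$, and equals it when $nL_0<1$. In each arm the window has fixed length, and moves weakly to the left as $j$ increases.

Take $0<p_1\le\epsilon^{2n}$ and $p_0=p_1/\mathrm{RR}$. For $r>0$, set
$$\mu_j^x\{r\}=\frac{p_1}{r}\times\text{length}\{s\notin V_j^x:\theta(s)=r\}. \tag{13}$$
These masses total at most $p_1\epsilon^{-2n}\le1$, and we place the rest at risk 0. The complements of $V_j^1$ and $V_j^0$ have lengths $1$ and $1-L_0$, so $\mu_j^x$ has mean $p_x$.

For convex $\phi$ with $\phi(0)=0$, we have
$$\mu_j^x(\phi)=p_1\int_{s\notin V_j^x}\frac{\phi\{\theta(s)\}}{\theta(s)}\,ds .$$
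The integrand is non-decreasing, so moving the window to the left cannot reduce the integral. Hence (5) holds, and the profiles are compatible.

Further,
$$F_j^0(u)-F_j^1(u)\le p_1\int_{V_j^0}\frac{1\{\theta(s)>u\}}{\theta(s)}\,ds .$$
Integrating over $u$ and using (4) gives $L_j\le L_0+\eta\le\lambda$.

### 5.2 The combined bound

Take any chain with these profiles, and let $B=\{Y(0)=Y(1)=1\}$, so that $\mathrm{PC}=1-\Pr(B)/p_1$.

Of any two distinct levels of risk, the smaller is at most $\epsilon$ times the larger. Given $f_1,\dots,f_j$, the probability of $B$ is at most $\min_xR_j(x)$. Therefore
$$\Pr\{B,\ R_j(0)\ne R_j(1)\}\le\epsilon(p_0+p_1)\le2\epsilon p_1 . \tag{14}$$
Similarly,
$$\Pr\{Y(x)=1,\ R_j(x)<R_1(x)\}=\mathrm E\big[R_j(x)\,1\{R_j(x)<R_1(x)\}\big]\le\epsilon p_1 . \tag{15}$$

Let $r$ be the level of a non-empty cell $C_k$ with $k\le2n$. Take $x=1$ if $k\le n$, and $x=0$ otherwise. All the windows of arm $x$ lie on the same side of $C_k$. So, by (13), $\Pr\{Y(x)=1,R_j(x)>r\}$ does not depend on $j$. It follows that
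$$\Pr\{Y(x)=1,\ R_1(x)\le r<R_j(x)\}=\Pr\{Y(x)=1,\ R_j(x)\le r<R_1(x)\}.$$
Thus (15) bounds the moves upward from $r$ as well as the moves downward, and
$$\Pr\{Y(x)=1,\ R_1(x)=r\ne R_j(x)\}\le2\epsilon p_1. \tag{16}$$

Choose a study $j$ in which the window of the other arm covers $C_k$, so that $R_j(1-x)\neq r$. Then either $R_j(x)\ne r$ or $R_j(0)\ne R_j(1)$. By (14) and (16),
$$\Pr\{B,\ R_1(0)=R_1(1)=r\}\le4\epsilon p_1 .$$

There are at most $2n$ such levels. The level $r=1$ contributes at most $\mu_1^1\{1\}=p_1(1-\Lambda)$, and the level $r=0$ contributes nothing. Adding (14) for $j=1$, we obtain
$$\Pr(B)\le p_1\{1-\Lambda+(8n+2)\epsilon\}.$$
So $L\ge\Lambda-(8n+2)\epsilon$. Together with Theorem 1, this gives our main result.

**Theorem 2.** *Fix $n\ge1$, $\mathrm{RR}>1$ and $\lambda\in[L_0,1]$. In the model of §3, consider all baseline risks $p_0$, and all collections of $n$ compatible risk profiles with $L_j\le\lambda$ for every $j$. Then*
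$$\sup L=\min\{1,\ (2n-1)\lambda-(n-1)L_0\}.$$
*The supremum is approached as $p_0\to0$. For uninformative studies, $\lambda=L_0$ and the supremum is (3).*

In particular, there exist a baseline risk and $n$ uninformative risk profiles that together establish $\mathrm{PC}>1/2$ if and only if
$$\mathrm{RR}>\frac{2n}{2n-1}.$$
For $n=1$ this is the familiar requirement that the risk be more than doubled. For $n=2$ the threshold is $4/3$.

### 5.3 Example

Suppose $\mathrm{RR}=1.25$, so that $L_0=0.20$. Two uninformative risk profiles can never give a lower bound above $0.40$, however many states the mediators have. For a sufficiently rare outcome, three can come arbitrarily close to $0.60$. Two profiles that each prove at most $0.25$ can come arbitrarily close to $0.55$, but cannot exceed it.

## 6 Additional Information: Full Tables

Now let study $j$ report the whole distribution of $(M_j,Y)$ in each arm. The chain must then use the reported state spaces and reproduce these tables. For one study, §2 showed that this does not change the lower bound.

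Full tables can help only if the recorded variable is itself the complete mediator. Suppose it is merely known to be a summary of that mediator, which determines its risk. In the chain of §3.1 we can append such a summary to $M_j$, drawing it from its reported distribution given the arm and the risk, and let later links ignore it. The bounds are then still those of §3. Below we take each $M_j$ to be recorded in full.

### 6.1 Binary mediators

Label the states so that $q_j(0)<q_j(1)$, and let $I_j=[q_j(0),q_j(1)]$. Put $I_0=[p_0,p_1]$ and $I_{n+1}=[0,1]$. Since the risk at one stage is the average of the risk at the next,
$$\Pr(M_j=1\mid M_{j-1}\leftarrow m)=\frac{q_{j-1}(m)-q_j(0)}{q_j(1)-q_j(0)} .$$
So the studies are compatible exactly when their intervals are nested, and they then determine every transition probability. Tsamardinos *et al.* [16] make a similar deduction from overlapping studies in linear models.

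Separate binary studies are therefore as good as a joint study, and the bounds of [1, eq. (39)] apply. If $I_j$ has midpoint $\gamma_j$ and length $\delta_j$, these read
$$L_0\le\mathrm{PC}\le\frac1{2p_1}\left\{p_1-p_0+\prod_{j=1}^{n+1}\left(1-\frac{2|\gamma_j-\gamma_{j-1}|}{\delta_j}\right)\right\}.$$
The value $L_0$ is attained by making every $f_j$ non-decreasing. Any improvement of the lower bound thus needs a mediator with at least three states, as in §3.2.

### 6.2 General mediators

For any $\mathrm{RR}>1$, the full tables of two uninformative studies can force PC arbitrarily close to 1.

Fix $0<\epsilon<1/(2\,\mathrm{RR})$, and take $p_1$ small. Let $M_1\in\{0,1,2,3,4\}$. With the values in Table 3, set $\Pr(M_1=i\mid X\leftarrow x)=p_xs_i^x/u_i$ for $i\ge1$, and put the remaining mass at 0.

Let $M_2=(M_1,A)$. Here $A=1$ with probability $u_i/v_i$ when $M_1=i\ge1$, and otherwise $A=0$. Death has probability $v_i$ in state $(i,1)$, and is impossible when $A=0$.

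| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $u_i$ | $\epsilon^3$ | $\epsilon^2$ | $\epsilon^3$ | $\epsilon^2$ |
| $v_i$ | $\epsilon$ | $1$ | $1$ | $\epsilon$ |
| $s_i^0$ | $\frac12-\epsilon$ | $\frac12$ | $0$ | $\epsilon$ |
| $s_i^1$ | $0$ | $\epsilon$ | $\frac12-\epsilon$ | $\frac12$ |

*Table 3: Risks at the two stages, and shares of the deaths in the two arms*

In either study, each positive level of risk is exactly RR times as common among the exposed as among the unexposed. So both studies are uninformative.

Consider any chain with these two tables. By (5), $M_1$ comes first. Let $X$ be a fair coin, and put $t_j=\Pr(X=1\mid M_j)$. The Markov property gives $t_2=\mathrm E(t_1\mid M_2)$. The tables show that $t_1$ and $t_2$ have the same law, so $t_1=t_2$ almost surely.

The likelihood ratios of states $1,\dots,4$ are $0$, $2\epsilon\,\mathrm{RR}$, $\infty$ and $\mathrm{RR}/(2\epsilon)$, while that of state 0 tends to 1 as $p_1\to0$. For small $p_1$ they are distinct. Hence the first coordinate of $M_2$ equals $M_1$, in both arms.

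The four pairs $(u_i,v_i)$ are also distinct. So on $B$, either the two risks differ at some stage, or $M_1(0)=M_1(1)$. By the argument for (14), the first possibility contributes at most $4\epsilon p_1$ to $\Pr(B)$. The second contributes at most $\sum_i\min_xp_xs_i^x\le2\epsilon p_1$. Therefore
$$\mathrm{PC}\ge1-6\epsilon .$$

## 7 Discussion

A mediation study that adds nothing to the lower bound may still be decisive alongside another, because together they constrain the stages at which risk changes in the two arms. When the studies report risk profiles, this gain grows at most linearly with their number, and Theorem 2 gives its exact limit. By §6.2, the restriction to risk profiles cannot be dropped.

All our bounds use the independence of the response functions assumed in [1, 2]. Condition (5) can refute this model, but cannot confirm it. The extremal profiles involve rare outcomes and widely separated risks, so (12) is a ceiling and need not describe a typical gain. We have not determined the exact ceiling when both $p_0$ and $p_1$ are fixed, nor whether (11) can be approached for every list of unequal values $L_1,\dots,L_n$. Applications will also need to allow for sampling error in the profiles.

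## References

[1] Dawid, A. P., Humphreys, M. and Musio, M. (2019). Bounding causes of effects with mediators. arXiv:1907.00399.

[2] Dawid, A. P., Murtas, R. and Musio, M. (2014). Bounding the probability of causation in mediation analysis. arXiv:1411.2636.

[3] Demuru, G., Musio, M. and Dawid, A. P. (2026). Bounding the probability of causation for general outcomes, with covariates and mediators. arXiv:2612.13511.

[4] Eckstein, S., Guo, G., Lim, T. and Obłój, J. (2021). Robust pricing and hedging of options on multiple assets and its numerics. *SIAM Journal on Financial Mathematics* **12**, 158–188.

[5] Hardy, G. H., Littlewood, J. E. and Pólya, G. (1934). *Inequalities*. Cambridge University Press.

[6] Huang, Y., Pepe, M. S. and Feng, Z. (2007). Evaluating the predictiveness of a continuous marker. *Biometrics* **63**, 1181–1188.

[7] Jourdain, B. and Margheriti, W. (2018). A new family of one dimensional martingale couplings. arXiv:1808.01390.

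[8] Jourdain, B. and Margheriti, W. (2021). One dimensional martingale rearrangement couplings. arXiv:2101.12651.

[9] Jourdain, B. and Margheriti, W. (2020). Martingale Wasserstein inequality for probability measures in the convex order. arXiv:2011.11599.

[10] Mueller, S., Li, A. and Pearl, J. (2021). Causes of effects: Learning individual responses from population data. arXiv:2104.13730.

[11] Robins, J. and Greenland, S. (1989). The probability of causation under a stochastic model for individual risk. *Biometrics* **45**, 1125–1138.

[12] Sani, N., Mastakouri, A. A. and Janzing, D. (2023). Bounding probabilities of causation through the causal marginal problem. arXiv:2304.02023.

[13] Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. New York: Springer.

[14] Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* **36**, 423–439.

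[15] Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence* **28**, 287–313.

[16] Tsamardinos, I., Triantafillou, S. and Lagani, V. (2012). Towards integrative causal analysis of heterogeneous data sets and studies. *Journal of Machine Learning Research* **13**, 1097–1157.

[17] Wiesel, J. (2023). Continuity of the martingale optimal transport problem on the real line. *Annals of Applied Probability* **33**, 4645–4692.

[18] Xie, Y. and Li, A. (2026). Bounding probabilities of causation with partial causal diagrams. arXiv:2602.14503.
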